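\documentclass[a4paper,conference,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\mcl}[1]{\mathcal{#1}}

\begin{document}
\title{Two-Class Joint Source-Channel Coding:\\ Optimal Prefactors for Positive Channels\\ Above the Critical Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the power of the block length $n$ that multiplies Csisz\'ar's exponential term in the minimum error probability of joint source-channel coding. The result holds for every non-uniform discrete memoryless source and every discrete memoryless channel with positive entries, provided the source entropy per channel use is below capacity and the dominant rate is strictly above the critical rate. Suppose that Gallager's function touches the relevant supporting line quadratically. Then i.i.d.\ coding with two classes of messages is within a constant factor of the best code. The prefactor is $n^{-(1+\rho_0)/2}$ if the optimal Gallager parameter $\rho_0$ is an extreme contact point, and $n^{-(1+\rho_0)}$ otherwise, in particular whenever partitioning improves the exponent. With flatter contact, two classes can beat one class by a power of $n$, and the best code can beat every i.i.d.\ ensemble with a bounded number of classes by a further power of $n$.
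\end{abstract}

\section{Introduction}
A discrete memoryless source (DMS) is to be sent over a discrete memoryless channel (DMC) with the least possible error probability. Gallager \cite[Prob.~5.16]{gallager} bounded this probability by drawing all codewords from one distribution. Csisz\'ar \cite{csiszar} let the distribution vary with the source type, and proved that the resulting exponent $E_J$ is optimal when the dominant rate is above the critical rate. Zhong et al.\ \cite{zhong} traced the gap between the two exponents to the non-concavity of Gallager's function $E_0$. Tauste Campo et al.\ \cite{tauste} then showed that two classes of messages, each with its own i.i.d.\ distribution, attain $E_J$.

Moeini and Guill\'en i F\`abregas \cite{moeini1,moeini2} carried the two-class construction over to expurgated exponents. In the examples of \cite{moeini2}, optimized two-class and single-class coding have the same exponent. This prompts two questions that exponents cannot answer. When the exponents tie, is partitioning really useless? And when two classes attain the optimal exponent, how far are they from the best code?

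For equiprobable messages, questions on this finer scale have a long history. Elias \cite{elias} and Dobrushin \cite{dobrushin} obtained the prefactor $n^{-(1+\rho)/2}$ for certain symmetric channels, where $-\rho$ is the slope of the reliability function. Altu\u{g} and Wagner \cite{aw-rc} and Scarlett et al.\ \cite{scarlett} refined the random-coding bound for general DMCs. Corresponding converses for constant-composition codes, or under symmetry hypotheses, are due to Altu\u{g} and Wagner \cite{aw-sp} and Nakibo\u{g}lu \cite{nak-simple}. The source-coding analogue goes back to Csisz\'ar and Longo \cite{longo}. These converses do not cover joint source-channel codes on asymmetric channels, where a single composition may even miss the exponent. To our knowledge, the optimal prefactor has not been determined there.

In this work, we answer both questions for channels with positive entries, strictly above the critical rate. We find the order of the error probability for any fixed number $m\ge2$ of classes (Theorem~\ref{thm-classes}), and the optimal power of $n$ over all codes (Theorem~\ref{thm-main}). Both are read off from the way $E_0$ touches one supporting line. With quadratic contact, two classes are optimal up to a constant factor, and the familiar prefactor is \emph{squared} whenever they improve the exponent. With flatter contact, partitioning can help although all exponents tie, and the number of classes may have to grow as a power of $n$ (Theorem~\ref{thm-flat}). We do not address the expurgated regime of \cite{moeini2}, where the optimal exponent itself is unknown in general. All proofs are in Section~\ref{sec-proofs}.

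\section{Preliminaries}
The source has distribution $P^k(\bs v)=\prod_{i=1}^kP_V(v_i)$, where $P_V$ is positive and not uniform on a finite alphabet $\mcl V$. The channel is $W^n(\bs y|\bs x)=\prod_{i=1}^nW(y_i|x_i)$, with finite alphabets $\mcl X,\mcl Y$, capacity $C$, and
\begin{align}
w_0\triangleq\min_{x,y}W(y|x)>0.
\end{align}
We fix $t>0$ with $tH(P_V)<C$ and put $k=\lfloor tn\rfloor$. The least average error probability over all encoders and decoders is denoted by $p_e^*$.

An \emph{$m$-class ensemble} consists of a partition $\mcl A_1,\dots,\mcl A_m$ of the messages and of input distributions $Q_1,\dots,Q_m$. Codewords are drawn independently, according to $Q_c^n$ for messages in $\mcl A_c$. Its average error probability under maximum a posteriori (MAP) decoding is $\bar p_e$. We write $p_e^{(m)}$ for the infimum of $\bar p_e$ over $m$-class ensembles, so that $p_e^*\le p_e^{(m)}$. The classes may be empty and need not be unions of type classes. Both the classes and the distributions may depend on $n$.

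Logarithms are natural, and $\|\cdot\|$ is the $\ell_1$ norm. The letters $K$ and $\eta$ denote large and small positive constants. They may depend on $(P_V,W,t)$ but not on $n$, and may change from line to line. We write $f_n\lesssim g_n$ if $f_n\le Kg_n$ for all large $n$, and $f_n\asymp g_n$ if also $g_n\lesssim f_n$.

Throughout, $\alpha=1/(1+\rho)$, with matching subscripts. Define $E_s(\rho)\triangleq(1+\rho)\log\sum_vP_V(v)^\alpha$ and
\begin{align}
u_{\rho,Q}(y)\triangleq\sum_xQ(x)W(y|x)^\alpha,\qquad
E_0(\rho,Q)\triangleq-\log\sum_yu_{\rho,Q}(y)^{1+\rho},\qquad
q_{\rho,Q}\triangleq e^{E_0(\rho,Q)}u_{\rho,Q}^{1+\rho}.
\end{align}
Then $0\le E_0(\rho,Q)\le\log(1/w_0)$, and $q_{\rho,Q}$ is a distribution on $\mcl Y$ with entries at least $w_0$. Let $E_0(\rho)\triangleq\max_QE_0(\rho,Q)$. For $\rho>0$, strict convexity of $\sum_yu(y)^{1+\rho}$ shows that all maximizers $Q$ have the same $u_{\rho,Q}$. They therefore have the same $q_{\rho,Q}$, which we call $q_\rho$. The optimality conditions \cite[Th.~5.6.5]{gallager} read
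\begin{align}\label{eq-kkt}
\sum_yW(y|x)^\alpha q_\rho(y)^{1-\alpha}\ge e^{-\alpha E_0(\rho)}\qquad\text{for all }x,
\end{align}
with equality on the support of every maximizer.

Let $\nu_{\rho,Q}(y)$ be the variance of $\log W(y|X)$ when $X$ has law $Q(x)W(y|x)^\alpha/u_{\rho,Q}(y)$. Differentiating twice and dropping a nonnegative variance gives
\begin{align}\label{eq-curv}
-\partial_\rho^2E_0(\rho,Q)\ge\alpha^3\bar\nu(\rho,Q),\qquad
\bar\nu(\rho,Q)\triangleq\sum_yq_{\rho,Q}(y)\nu_{\rho,Q}(y).
\end{align}
The function $\bar\nu$ is continuous. It is positive unless all rows of $W$ in the support of $Q$ are equal, in which case $E_0(\cdot,Q)\equiv0$.

Let $\overline E_0$ be the concave hull of $E_0$ on $[0,\infty)$. Since $E_s$ is strictly convex and $tH(P_V)<C$, the function $\overline E_0-tE_s$ has a unique maximizer $\rho_0$, and $\rho_0>0$. Set
\begin{align}
E_J\triangleq\overline E_0(\rho_0)-tE_s(\rho_0),\qquad
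R\triangleq tE_s'(\rho_0),\qquad
E^*\triangleq\overline E_0(\rho_0)-\rho_0R.
\end{align}
Here $R$ is the dominant rate in Csisz\'ar's sphere-packing bound, and $E^*$ is the sphere-packing exponent of the channel at rate $R$ \cite{zhong}. The line $E^*+\rho R$ supports $\overline E_0$ at $\rho_0$. We define the gap and the \emph{contact set}
\begin{align}
\Delta(\rho)\triangleq E^*+\rho R-E_0(\rho)\ge0,\qquad Z\triangleq\{\rho\ge0:\Delta(\rho)=0\}.
\end{align}
The gap is continuous and grows linearly, and its convex hull vanishes at $\rho_0$. Hence $Z$ is compact and nonempty, and its least and greatest elements satisfy $z_-\le\rho_0\le z_+$. Moreover $E^*>0$, so $z_->0$. Indeed, if $E^*=0$ and $Q$ is optimal at $z_+$, the strictly concave function $E_0(\cdot,Q)$ would exceed $\rho R$ on $(0,z_+)$.

Our remaining standing assumption is
\begin{align}\label{eq-crit}
z_+<1.
\end{align}
Since $-z_+$ is the left derivative of the sphere-packing curve at $R$, this is what we mean by $R$ being strictly above the critical rate.

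\begin{lemma}\label{lem-geom}
The following statements hold.
\begin{enumerate}
\item[(a)] The map $\rho\mapsto q_\rho$ is Lipschitz on compact subsets of $(0,\infty)$.
\item[(b)] $Z$ is a finite union of points and closed intervals. For each $z\in Z$ and each sign, either $\Delta(z\pm h)/h^{d_\pm(z)}$ has a finite positive limit as $h\downarrow0$ for some $d_\pm(z)\ge2$, or $\Delta(z\pm h)=0$ for all small $h>0$. In the latter case we put $d_\pm(z)=\infty$.
\item[(c)] If $d_\pm(z)>2$, then $\|q_\rho-q_{\rho'}\|\ge\eta|\rho-\rho'|$ for all $\rho,\rho'$ close enough to $z$ on that side.
\end{enumerate}
\end{lemma}

We call $d_\pm(z)$ the \emph{contact orders}, and say that the contact is \emph{quadratic} if they all equal $2$. We distinguish two cases.
\begin{itemize}
\item In the \emph{interior case}, $z_-<\rho_0<z_+$.
\item In the \emph{boundary case}, $\rho_0\in\{z_-,z_+\}$. We then let $d$ be $d_+(\rho_0)$ if $\rho_0=z_+>z_-$, $d_-(\rho_0)$ if $\rho_0=z_-<z_+$, and the smaller of the two if $Z=\{\rho_0\}$. Always $2\le d<\infty$.
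\end{itemize}
Gallager's single-class exponent $\max_{\rho\le1}\{E_0(\rho)-tE_s(\rho)\}$ is smaller than $E_J$ exactly when $\rho_0\notin Z$. This can happen only in the interior case.

\section{Error Probability of Class-Based Coding}
We begin with a bound for an arbitrary partition, and then determine what a fixed number of classes can achieve.

\begin{lemma}\label{lem-ach}
Fix $0<a<a'<1$. Consider any distribution $P$ on a finite message set and an $m$-class ensemble with $m\le n$, in which $Q_c$ maximizes $E_0(\rho_c,\cdot)$ for some $\rho_c\in[a,a']$. Then
\begin{align}\label{eq-ach}
\bar p_e\le K\sum_{c,c'=1}^m\sqrt{\epsilon_c\epsilon_{c'}}\;e^{-n\|q_{\rho_c}-q_{\rho_{c'}}\|^2/8},
\qquad
\epsilon_c\triangleq e^{-nE_0(\rho_c)}\bigg(\frac1{\sqrt n}\sum_{\bs v\in\mcl A_c}P(\bs v)^{\alpha_c}\bigg)^{1+\rho_c},
\end{align}
where $K$ depends only on $W,a,a'$.
\end{lemma}

The bound of \cite[Th.~1]{tauste} has no factor $1/\sqrt n$ and pays a factor proportional to $m$ for errors between classes. In \eqref{eq-ach}, two classes interfere appreciably only if their tilted output distributions are within about $1/\sqrt n$ of each other.

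\begin{theorem}\label{thm-classes}
Let $W$ be positive, $P_V$ non-uniform, $tH(P_V)<C$ and $z_+<1$. Define
\begin{align}
\beta\triangleq\begin{cases}1+\rho_0&\text{in the interior case},\\ (1+\rho_0)(1-1/d)&\text{in the boundary case}.\end{cases}
\end{align}
Then, uniformly in $2\le m\le n$,
\begin{align}
m^{-K}n^{-\beta}e^{-nE_J}\lesssim p_e^{(m)}\le p_e^{(2)}\lesssim n^{-\beta}e^{-nE_J}.
\end{align}
For a single class, $p_e^{(1)}\gtrsim n^{-(1+\rho_0)/2}e^{-nE_J}$, and this order is attained if $\rho_0\in Z$.
\end{theorem}

The two classes are $\{\bs v:P^k(\bs v)\ge\gamma^k\}$ and its complement, as in \cite{tauste,moeini2}, with $\gamma$ now depending on $n$. Thus no fixed number of classes improves on two by more than a constant factor.

\section{Comparison with Arbitrary Codes}
We first give a converse that places no restriction on the compositions of the codewords. Fix $0<a<b<\infty$, and cut $[a,b]$ into consecutive intervals $I_1,I_2,\dots$ of length $1/\sqrt n$, the last possibly shorter. For a nonnegative function $\tau$ on $[a,b]$, put $\|\tau\|_n\triangleq\sum_j\sup_{I_j}\tau$.

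\begin{lemma}\label{lem-conv}
Let $\tau:[a,b]\to(0,\infty)$ be continuous. For any distribution $P$ on a finite message set, the error probability of every code satisfies
\begin{align}\label{eq-conv}
p_e\ge\frac\eta{\sqrt n}\sum_{\bs v}\min\Big\{\min_{a\le\rho\le b}\big(P(\bs v)e^{-nE_0(\rho)}\big)^\alpha\tau(\rho)^{1-\alpha},\;P(\bs v)e^{-nE_0(a)},\;\tau(b)e^{-nE_0(b)/b}\Big\}-K\|\tau\|_n,
\end{align}
where $\eta,K$ depend only on $W,a,b$. For an $m$-class ensemble and continuous positive $\tau_1,\dots,\tau_m$, the same bound holds for $\bar p_e$, with $E_0(\cdot,Q_c)$ and $\tau_c$ used for $\bs v\in\mcl A_c$, and with $\sum_c\|\tau_c\|_n$ in the last term.
\end{lemma}

For $z\in Z$, let $d(z)\triangleq\max\{d_-(z),d_+(z)\}$ and $\kappa(z)\triangleq1/2-1/d(z)$. Define
\begin{align}\label{eq-theta}
\theta\triangleq\begin{cases}
\displaystyle\max_{\substack{z_1,z_2\in Z,\ \lambda\in[0,1]\\ \lambda z_1+(1-\lambda)z_2=\rho_0}}\big\{\lambda z_1\kappa(z_1)+(1-\lambda)z_2\kappa(z_2)\big\}&\text{in the interior case},\\[5mm]
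\rho_0(1/2-1/d)&\text{in the boundary case}.
\end{cases}
\end{align}
The maximum exists because $\kappa$ is constant on each component of $Z$. Our main result is the following.

\begin{theorem}\label{thm-main}
Under the assumptions of Theorem~\ref{thm-classes},
\begin{align}
n^{-\beta-\theta}e^{-nE_J}\lesssim p_e^*\lesssim(\log n)^3\,n^{-\beta-\theta}e^{-nE_J}.
\end{align}
The factor $(\log n)^3$ can be removed in each of the following situations: in the boundary case; when $\theta=0$; and when $Z$ is finite and $\rho_0\notin Z$.
\end{theorem}

Comparing the two theorems gives the following.

\begin{corollary}\label{cor}
Under the same assumptions, $p_e^{(2)}\asymp p_e^*$ if and only if $\theta=0$. If $\theta>0$, ensembles with $\bar p_e\lesssim p_e^*$ need at least $n^\eta$ classes for large $n$. If the contact is quadratic, then
\begin{align}
p_e^*&\asymp p_e^{(2)}\asymp n^{-(1+\rho_0)}e^{-nE_J}&&\text{in the interior case},\label{eq-sq}\\
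p_e^*&\asymp p_e^{(1)}\asymp n^{-(1+\rho_0)/2}e^{-nE_J}&&\text{in the boundary case}.\label{eq-nsq}
\end{align}
\end{corollary}

Informally, the dominant messages in \eqref{eq-nsq} have log-probabilities spread over a window of width $\sqrt n$. In \eqref{eq-sq}, the sphere-packing curve has a corner at $R$, and the window has bounded width. A window of width $w$ costs a factor $w^{1+\rho_0}$. The extra gain $n^{-\theta}$ comes from Lemma~\ref{lem-geom}(c): near a flat contact there are many almost optimal input distributions that the receiver can tell apart.

\subsection{Examples}
Consider the six-input channel of \cite[Sec.~IV-C]{tauste}, a variant of an example of Gallager,
\begin{align}
W=\begin{pmatrix}
1-3\xi_1&\xi_1&\xi_1&\xi_1\\ \xi_1&1-3\xi_1&\xi_1&\xi_1\\ \xi_1&\xi_1&1-3\xi_1&\xi_1\\ \xi_1&\xi_1&\xi_1&1-3\xi_1\\
\frac12-\xi_2&\frac12-\xi_2&\xi_2&\xi_2\\ \xi_2&\xi_2&\frac12-\xi_2&\frac12-\xi_2
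\end{pmatrix}.
\end{align}
Its symmetries act transitively on the outputs, so $q_\rho$ is uniform for every $\rho$. By Lemma~\ref{lem-geom}(c), the contact is quadratic. Take $\xi_1=0.065$, $\xi_2=0.01$, $t=2$ and a binary source with $P_V(1)=0.028$, as in \cite{tauste}. Numerically, $Z\approx\{0.25,0.39\}$ and $\rho_0\approx0.32$. The optimal prefactor is therefore about $n^{-1.32}$, whereas the channel-coding formula would suggest $n^{-0.66}$.

Flat contact also occurs.

\begin{theorem}\label{thm-flat}
There are a channel and a source satisfying the assumptions of Theorem~\ref{thm-classes} with $t=1$, $Z=\{\rho_0\}$ and $d\ge4$. For this pair one class attains the exponent $E_J$, and yet, for every fixed $m\ge2$,
\begin{align}
\frac{p_e^{(1)}}{p_e^{(2)}}\gtrsim n^{(1+\rho_0)/4},\qquad \frac{p_e^{(m)}}{p_e^*}\gtrsim n^{\rho_0/4}.
\end{align}
\end{theorem}

\section{Proofs}\label{sec-proofs}
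We use two consequences of the Berry--Esseen theorem. Let $S$ be a sum of $n$ independent variables bounded by a constant, with total variance $\sigma^2$. Its distribution function is within $K/\sigma$ of the normal one. Hence, for a large enough constant $D$,
\begin{align}\label{eq-be}
\sup_r\mathbb P[r<S\le r+1]\le\min\{1,K/\sigma\},\qquad
\mathbb P\big[|S-\mathbb ES|\le D\big]\ge\eta/\sqrt n .
\end{align}
For the second bound, use Chebyshev's inequality if $\sigma\le D/2$. Otherwise the probability is at least $(\eta D-K)/\sigma$, and $\sigma\le K\sqrt n$.

For a code $\{\bs x_{\bs v}\}$, write $f_{\bs v}(\bs y)=P(\bs v)W^n(\bs y|\bs x_{\bs v})$. Its MAP error probability is
\begin{align}\label{eq-map}
p_e=\sum_{\bs y}\Big(\sum_{\bs v}f_{\bs v}(\bs y)-\max_{\bs v}f_{\bs v}(\bs y)\Big).
\end{align}

\subsection{Proof of Lemma \ref{lem-geom}}
Let $F(\rho,Q)=\sum_yu_{\rho,Q}(y)^{1+\rho}$. Since $W$ is positive, $F$ and $q_{\rho,Q}$ are real analytic in a neighborhood of $[0,\infty)\times\mcl P(\mcl X)$, where $\mcl P(\mcl X)$ is the simplex of input distributions.

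Fix $z>0$. The minimizers of $F(z,\cdot)$ form a polytope $\mcl Q_z=\{Q\in\mcl P(\mcl X):u_{z,Q}=u^*\}$. Hoffman's lemma \cite{hoffman} says that the distance to a nonempty polyhedron is at most a constant times the violation of its linear constraints. Together with the strong convexity of $\sum_yu(y)^{1+z}$ on $[w_0,1]^{\mcl Y}$, it gives
\begin{align}
F(z,Q)-\min F(z,\cdot)\ge\eta\operatorname{dist}(Q,\mcl Q_z)^2 .
\end{align}
Let $Q$ be optimal at a nearby $\rho$, and let $Q'$ be a nearest point of $\mcl Q_z$. Since $F(\rho,Q)\le F(\rho,Q')$,
\begin{align}
\eta\|Q-Q'\|^2\le[F(z,Q)-F(z,Q')]-[F(\rho,Q)-F(\rho,Q')]\le K|\rho-z|\,\|Q-Q'\|.
\end{align}
Thus, with a constant that may depend on $z$,
\begin{align}\label{eq-calm}
\|q_\rho-q_z\|\le K|\rho-z| .
\end{align}

We now use two standard facts of subanalytic geometry \cite{bm,vdd}. A set defined by finitely many analytic inequalities, Boolean operations and quantifiers, with all variables ranging over compact polytopes, is subanalytic. A continuous function $g$ of one variable with subanalytic graph has, on each side of each point $z$, a convergent expansion $g(z\pm h)=\sum_{j\ge0}g_jh^{j/l}$ for some positive integer $l$. These facts apply to $E_0(\rho)$ and $q_\rho(y)$ on compact subintervals of $(0,\infty)$.

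By \eqref{eq-calm}, the expansion of $q_{z\pm h}-q_z$ has no power of $h$ below $1$. Its derivative is therefore bounded near $z$, and compactness gives (a). The expansion of $\Delta$ and the compactness of $Z$ give (b), except for the bound $d_\pm(z)\ge2$. For this, define
\begin{align}
\Delta_Q(\rho)\triangleq E^*+\rho R-E_0(\rho,Q)\ge\Delta(\rho).
\end{align}
If $Q$ is optimal at $z\in Z$, then $\Delta_Q$ is smooth, nonnegative and zero at $z>0$. Hence $\Delta(z\pm h)=O(h^2)$.

For (c), let $d_\pm(z)>2$, and suppose that $\|q_{z\pm h}-q_z\|=o(h)$. Choose $\rho_i=z\pm h_i\to z$ with maximizers $Q_i\to Q$. Then $Q$ is optimal at $z$, and its support is eventually contained in that of $Q_i$. Put
\begin{align}
\Phi(\rho,q)=\sum_{x,y}Q(x)W(y|x)^\alpha q(y)^{1-\alpha}.
\end{align}
The equality case of \eqref{eq-kkt} gives $E_0(\rho_i)=-(1+\rho_i)\log\Phi(\rho_i,q_{\rho_i})$. At $(z,q_z)$, the derivative $\partial\Phi/\partial q(y)$ does not depend on $y$. Since $q_{\rho_i}-q_z$ sums to zero, it follows that $\Phi(\rho_i,q_{\rho_i})=\Phi(\rho_i,q_z)+o(h_i^2)$.

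Thus the smooth function $G(\rho)=-(1+\rho)\log\Phi(\rho,q_z)$ satisfies $G(\rho_i)=E^*+\rho_iR+o(h_i^2)$, which forces $G''(z)=0$. But $-(1+z)^3G''(z)$ is the variance of $\log(W(Y|X)/q_z(Y))$ under a law that charges every pair $(x,y)$ with $Q(x)>0$. If this variance vanishes, then $W(\cdot|x)=q_z$ on the support of $Q$, contradicting $E_0(z)>0$.

Consequently the expansion of $q_{z\pm h}-q_z$ begins with $\xi h$ for a nonzero vector $\xi$. Its derivative tends to $\xi$, which proves (c).

\subsection{Proof of Lemma \ref{lem-ach}}
Let $M(\bs y,\tau)$ count the messages with $f_{\bs v}(\bs y)>\tau$, and let $\Lambda(\bs y,\tau)$ be its ensemble mean. The summand in \eqref{eq-map} equals $\int_0^\infty(M-1)^+d\tau$. Since $(M-1)^+\le\min\{M,M(M-1)\}$ and the codewords are independent,
\begin{align}\label{eq-rcu}
\bar p_e\le\sum_{\bs y}\int_0^\infty\min\{\Lambda,\Lambda^2\}\,d\tau .
\end{align}

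We estimate $\Lambda$ by tilting, as in \cite[Lemma~47]{ppv} and \cite{scarlett}. Abbreviate $q_c=q_{\rho_c}$ and $\sigma_c^2(\bs y)=\sum_i\nu_{\rho_c,Q_c}(y_i)$. Change the law of $X_i$ from $Q_c$ to $Q_c(x)W(y_i|x)^{\alpha_c}/u_{\rho_c,Q_c}(y_i)$, and sum the first bound in \eqref{eq-be} over unit intervals of $\log W^n(\bs y|\bs X)$. For $r>0$ this gives
\begin{align}
Q_c^n\big\{\bs x:W^n(\bs y|\bs x)>r\big\}\le K\min\{1,\sigma_c(\bs y)^{-1}\}\Big(e^{-nE_0(\rho_c)}q_c^n(\bs y)/r\Big)^{\alpha_c}.
\end{align}
On the compact set $\{(\rho,Q):a\le\rho\le a',\ E_0(\rho,Q)\ge E_0(a)\}$, the function $\bar\nu$ is at least some $2\nu_0>0$. By Hoeffding's inequality, $\mcl B_c=\{\bs y:\sigma_c^2(\bs y)<\nu_0n\}$ has $q_c^n(\mcl B_c)\le e^{-\eta n}$. As $\alpha_c\ge1/2$, we obtain
\begin{align}
\Lambda(\bs y,\tau)\le K\sum_c\big(g_c(\bs y)/\tau\big)^{\alpha_c},\qquad
g_c(\bs y)\triangleq\epsilon_cq_c^n(\bs y)\big(1+n\mathbf 1\{\bs y\in\mcl B_c\}\big).
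\end{align}

Let $T(\bs y)=(\sum_c\sqrt{g_c(\bs y)})^2$. Then $\sum_c(g_c/T)^{\alpha_c}\le\sum_c\sqrt{g_c/T}=1$, so $\Lambda\le K\max_c(T/\tau)^{\alpha_c}$. The integral in \eqref{eq-rcu} is therefore at most
\begin{align}
K\int_0^T(T/\tau)^{\frac1{1+a}}d\tau+K\int_T^\infty(T/\tau)^{\frac2{1+a'}}d\tau\le KT.
\end{align}
By the Cauchy--Schwarz inequality,
\begin{align}
\sum_{\bs y}T(\bs y)\le2\sum_{c,c'}\sqrt{\epsilon_c\epsilon_{c'}}\Big(\sum_y\sqrt{q_c(y)q_{c'}(y)}\Big)^n+2mne^{-\eta n}\sum_c\epsilon_c .
\end{align}
The last term is absorbed by the terms $c=c'$, because $m\le n$. The inequality $\sum_y\sqrt{q(y)q'(y)}\le(1-\|q-q'\|^2/4)^{1/2}$ completes the proof.

\subsection{Proof of Lemma \ref{lem-conv}}
For every nonnegative function $\Omega$ on $\mcl Y^n$, \eqref{eq-map} implies
\begin{align}\label{eq-meta}
p_e\ge\sum_{\bs v}\sum_{\bs y}\min\{f_{\bs v}(\bs y),\Omega(\bs y)\}-\sum_{\bs y}\Omega(\bs y).
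\end{align}
This is a form of the meta-converse \cite{ppv,kostina}. We take $\Omega(\bs y)=\max_{a\le\rho\le b}\tau(\rho)q_\rho^n(\bs y)$, a weighted version of Shtarkov's maximum-likelihood measure \cite{shtarkov}. Output distributions spaced $1/\sqrt n$ apart were used for fixed error probability by Tomamichel and Tan \cite{tt}. Selecting $\rho$ for each codeword by continuity is an idea from Augustin's method \cite{nak-aug}.

Let $q=q_\rho$ and $q'=q_{\rho'}$, with $\rho,\rho'\in I_j$. Then $\|q'-q\|\le K/\sqrt n$ by Lemma~\ref{lem-geom}(a). If $\hat P_{\bs y}$ is the type of $\bs y$,
\begin{align}
\log\frac{q'^n(\bs y)}{q^n(\bs y)}\le n\sum_y\big(\hat P_{\bs y}(y)-q(y)\big)\frac{q'(y)-q(y)}{q(y)}\le K\sqrt n\,\|\hat P_{\bs y}-q\|.
\end{align}
By Hoeffding's inequality, the exponential of the right side has bounded mean under $q^n$. Hence $\sum_{\bs y}\sup_{\rho'\in I_j}q_{\rho'}^n(\bs y)\le K$, and so $\sum_{\bs y}\Omega(\bs y)\le K\|\tau\|_n$.

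Now fix a message of probability $p>0$ with codeword $\bs x$. For each $\rho$, consider the product distribution
\begin{align}
U_\rho(\bs y)=W^n(\bs y|\bs x)^\alpha q_\rho^n(\bs y)^{1-\alpha}/\zeta_\rho .
\end{align}
By \eqref{eq-kkt}, the normalizer satisfies $\zeta_\rho\ge e^{-n\alpha E_0(\rho)}$. Let $L=\log(W^n(\cdot|\bs x)/q_\rho^n)$, let $\ell_\rho$ be its mean under $U_\rho$, and put
\begin{align}
A_\rho=\zeta_\rho e^{(1-\alpha)\ell_\rho},\qquad B_\rho=\zeta_\rho e^{-\alpha\ell_\rho}.
\end{align}
The numbers $-\log A_\rho$ and $-\log B_\rho$ are the relative entropies of $U_\rho$ with respect to $W^n(\cdot|\bs x)$ and $q_\rho^n$. Thus $A_\rho,B_\rho\le1$. Since $A_\rho^\alpha B_\rho^{1-\alpha}=\zeta_\rho$, it follows that $A_\rho\ge e^{-nE_0(\rho)}$ and $B_\rho\ge e^{-nE_0(\rho)/\rho}$.

We have $W^n(\cdot|\bs x)=\zeta_\rho e^{(1-\alpha)L}U_\rho$ and $q_\rho^n=\zeta_\rho e^{-\alpha L}U_\rho$. Restricting the sum to $|L-\ell_\rho|\le D$ and using \eqref{eq-be}, we get, for every $\rho\in[a,b]$,
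\begin{align}
\sum_{\bs y}\min\{pW^n(\bs y|\bs x),\Omega(\bs y)\}\ge\frac\eta{\sqrt n}\min\{pA_\rho,\tau(\rho)B_\rho\}.
\end{align}
If $pA_a\le\tau(a)B_a$, the choice $\rho=a$ gives the second entry of the minimum in \eqref{eq-conv}. If $pA_b\ge\tau(b)B_b$, the choice $\rho=b$ gives the third. Otherwise, by continuity, $pA_\rho=\tau(\rho)B_\rho$ for some $\rho$. The common value is $p^\alpha\tau(\rho)^{1-\alpha}\zeta_\rho$, which gives the first entry.

For an ensemble, average \eqref{eq-meta} with $\Omega=\sum_c\max_\rho\tau_c(\rho)q_{\rho,Q_c}^n$. The bound on the mass of $\Omega$ applies to each class, because $q_{\rho,Q}$ is Lipschitz in $\rho$ uniformly in $Q$. For a message in $\mcl A_c$, repeat the tilting argument on pairs $(\bs x,\bs y)$, with $Q_c^n(\bs x)W^n(\bs y|\bs x)$ and $Q_c^n(\bs x)q_{\rho,Q_c}^n(\bs y)$ as the two product distributions. The normalizer is now exactly $e^{-n\alpha E_0(\rho,Q_c)}$.

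\subsection{Proof of the Upper Bounds in Theorems \ref{thm-classes} and \ref{thm-main}}
Let $\tilde P(v)=P_V(v)^{\alpha_0}e^{-\alpha_0E_s(\rho_0)}$. This is a non-uniform distribution with $tH(\tilde P)=R$. Define the \emph{level} $s$ and the weight $\mu$ of a message, and a reference probability $p_0$, by
\begin{align}
s(\bs v)\triangleq-\log\tilde P^k(\bs v)-nR-\log n,\qquad \mu(\bs v)\triangleq\sqrt n\,\tilde P^k(\bs v),\\
p_0\triangleq n^{-(1+\rho_0)}e^{-n\overline E_0(\rho_0)+kE_s(\rho_0)}\asymp n^{-(1+\rho_0)}e^{-nE_J}.
\end{align}
Substitution gives
\begin{align}
P^k(\bs v)&=p_0\,e^{n(E^*-R)-(1+\rho_0)s(\bs v)},\label{eq-prob}\\
\frac1{\sqrt n}\big(P^k(\bs v)e^{-nE_0(\rho)}\big)^\alpha&=p_0^\alpha\,\mu(\bs v)\,e^{\alpha[(\rho-\rho_0)s(\bs v)+n\Delta(\rho)]}.\label{eq-key}
\end{align}
Identity \eqref{eq-key} also holds with $E_0(\cdot,Q)$ and $\Delta_Q$ in place of $E_0$ and $\Delta$. Under $\tilde P^k$, the level has mean $O(\log n)$ and variance of order $n$. By the Berry--Esseen theorem, there is a constant $D$ such that
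\begin{align}\label{eq-leb}
\mu\{r<s\le r+D\}\lesssim1\ \text{ for all }r,\qquad
\mu\{r<s\le r+D\}\gtrsim1\ \text{ for }|r|\le2\sqrt n.
\end{align}

\emph{The construction.} A \emph{fan} of width $h$ at $z\in Z$, on the side $\pm$, is the list of parameters
\begin{align}
\rho_j=z\pm(h+j/\sqrt n),\qquad 1\le j\le N=\lfloor h\sqrt n\rfloor .
\end{align}
We use only widths $n^{-1/2}\le h\le n^{-1/d_\pm(z)}$ if $d_\pm(z)<\infty$, and $h=1/\log n$ if $d_\pm(z)=\infty$. In particular $N=1$ if $d_\pm(z)=2$. Lemma~\ref{lem-geom} gives
\begin{align}\label{eq-fan}
n\Delta(\rho_j)\lesssim1,\qquad |\rho_j-z|\log n\lesssim1,\qquad \|q_{\rho_j}-q_{\rho_l}\|\gtrsim|j-l|/\sqrt n .
\end{align}

We divide the messages by level into at most three groups. Each group receives either a fan or a single parameter with $n\Delta\lesssim1$, in which case $N=1$. The messages of a group are sorted by decreasing probability and dealt cyclically into $N$ classes. The $j$th class uses a maximizer of $E_0(\rho_j,\cdot)$. By \eqref{eq-crit}, all parameters lie in a fixed compact subset of $(0,1)$ for large $n$, so Lemma~\ref{lem-ach} applies.

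By \eqref{eq-fan}, a ball of radius $r/\sqrt n$ contains the distributions $q_{\rho_c}$ of at most $K(1+r)$ classes. The kernel in \eqref{eq-ach} thus has bounded row sums, and $\bar p_e\lesssim\sum_c\epsilon_c$.

For a group $\mcl G$, let $J_j=\sum_{\bs v\in\mcl G}\mu(\bs v)e^{\alpha_j(\rho_j-\rho_0)s(\bs v)}$. Its terms are proportional to $P^k(\bs v)^{\alpha_j}$. The part of $J_j$ that falls in the $j$th class is therefore at most $J_j/N$ plus the largest term. That term is at most $e^{-\eta n}$, because $\max\mu$ is exponentially small and $(\rho_j-\rho_0)s\le K\log n$ on every group used below. By \eqref{eq-key},
\begin{align}
\bar p_e\lesssim p_0\Big(e^{-\eta n}+\sum_{\mcl G}\operatorname{cost}(\mcl G)\Big),\qquad
\operatorname{cost}(\mcl G)\triangleq\max_jN^{-\rho_j}J_j^{1+\rho_j}.
\end{align}
Suppose that $\mcl G=\{s\le s_0\}$ and all $\rho_j>\rho_0$, or that $\mcl G=\{s>s_0\}$ and all $\rho_j<\rho_0$. Summing a geometric series with \eqref{eq-leb}, and using that $h^{\pm h}$ is bounded on $(0,1]$, we obtain
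\begin{align}\label{eq-cost}
\operatorname{cost}(\mcl G)\lesssim\max_jN^{-\rho_j}\,|\rho_j-\rho_0|^{-(1+\rho_0)}\,e^{(\rho_j-\rho_0)s_0}.
\end{align}

\emph{One class.} If $\rho_0\in Z$, give all messages the parameter $\rho_0$. Then $J_1=\sqrt n$, and the cost is $n^{(1+\rho_0)/2}$, as required.

\emph{Boundary case.} Let $h=n^{-1/d}$. If $Z=\{\rho_0\}$, give $\{s\le0\}$ the right fan of width $h$ at $\rho_0$, and $\{s>0\}$ the left one. By \eqref{eq-fan} and \eqref{eq-cost}, each cost is at most a constant times
\begin{align}\label{eq-bcost}
N^{-\rho_0}h^{-(1+\rho_0)}\asymp n^{(1+\rho_0)/d-\theta}.
\end{align}
If $\rho_0=z_+>z_-$, take $s_0=\Gamma\log n$ for a large constant $\Gamma$. Give $\{s\le s_0\}$ the right fan, which again costs \eqref{eq-bcost}. Give $\{s>s_0\}$ the single parameter $z_-$, which costs $O(1/n)$. The case $\rho_0=z_-<z_+$ is the mirror image. This proves the upper bound of Theorem~\ref{thm-main}, without logarithms. Keeping only the first parameter of each fan leaves two classes and the cost $n^{(1+\rho_0)/d}$, which is the bound of Theorem~\ref{thm-classes}.

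\emph{Interior case.} Give $\{s\le0\}$ the parameter $z_+$ and $\{s>0\}$ the parameter $z_-$. Both costs are bounded. This proves the upper bound of Theorem~\ref{thm-classes}, and that of Theorem~\ref{thm-main} when $\theta=0$.

In general, $\theta$ is the value of the concave hull of $z\kappa(z)$, $z\in Z$, at the interior point $\rho_0$. There is therefore a real number $\chi$ with
\begin{align}\label{eq-support}
z\kappa(z)\le\theta+\chi(z-\rho_0)\qquad\text{for all }z\in Z.
\end{align}
Equality holds at the points that carry positive weight in a maximizer of \eqref{eq-theta}. There are two possibilities.

Suppose first that equality holds at some $z_1<\rho_0<z_2$. Take $s_0=\chi\log n$. Give $\{s\le s_0\}$ a fan at $z_2$ and $\{s>s_0\}$ a fan at $z_1$, each on the side of larger contact order and of the largest permitted width. If $d(z_i)<\infty$, then $N\asymp n^{\kappa(z_i)}$, and \eqref{eq-cost} gives a cost of at most a constant times
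\begin{align}
n^{-z_i\kappa(z_i)+\chi(z_i-\rho_0)}=n^{-\theta}.
\end{align}
If $d(z_i)=\infty$, then $N\asymp\sqrt n/\log n$, and we lose at most a factor $\log n$. When $Z$ is finite and $\rho_0\notin Z$, this first possibility applies and no logarithm arises.

Otherwise, $\rho_0\in Z$ and $\theta=\rho_0\kappa(\rho_0)$. Give $\{s\le-\Gamma\log n\}$ the parameter $z_+$ and $\{s>\Gamma\log n\}$ the parameter $z_-$, at cost $O(1/n)$. Give the remaining messages the widest fan at $\rho_0$ on the side of larger contact order. For this group $J_j\lesssim\log n$ and $N\gtrsim n^{\kappa(\rho_0)}/\log n$, so its cost is $O((\log n)^3n^{-\theta})$.

\subsection{Proof of the Lower Bounds in Theorems \ref{thm-classes} and \ref{thm-main}}
Since $E_0$ is bounded, continuous and zero at the origin, we can fix $0<a<z_-$ and $b>1$ with
\begin{align}\label{eq-ab}
E_0(a)<E^*,\qquad E_0(b)/b<R.
\end{align}
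We first put Lemma~\ref{lem-conv} in a convenient form.

\begin{lemma}\label{lem-aux}
Let $\mcl S\subset[-2\sqrt n,2\sqrt n]$ be a closed interval of length $w\ge D$, let $1/n\le A\le n$, and define on $[a,b]$
\begin{align}\label{eq-phi}
\phi(\rho)\triangleq\max_{s\in\mcl S}\Big((A/w)^{1+\rho}\,e^{-(\rho-\rho_0)s-n\Delta(\rho)}\Big)^{1/\rho}.
\end{align}
If $\|\phi\|_n\lesssim A$, then $p_e^*\gtrsim Ap_0$. For an $m$-class ensemble with $m\le n$, define $\phi_c$ in the same way from $\Delta_{Q_c}$. If $\max_c\|\phi_c\|_n\lesssim A$, then $\bar p_e\gtrsim m^{-b}Ap_0$.
\end{lemma}

\begin{proof}
Put $m=1$ for the first statement. Apply Lemma~\ref{lem-conv} with $\tau=\lambda p_0(\phi+n^{-2})$, or with $\tau_c$ defined likewise from $\phi_c$. Here $\lambda=(\delta/m)^{1+b}$ for a small constant $\delta\in(0,1)$. Keep only the messages with level in $\mcl S$. By \eqref{eq-key} and \eqref{eq-phi}, the first entry of the minimum in \eqref{eq-conv}, divided by $\sqrt n$, is at least
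\begin{align}\label{eq-entry}
p_0\,\mu(\bs v)\,\lambda^{b/(1+b)}A/w .
\end{align}
This quantity is $p_0e^{-nR+O(\sqrt n)}$. The other two entries are exponentially larger, by \eqref{eq-prob}, \eqref{eq-ab} and $E_0(\cdot,Q)\le E_0$. The retained messages have total weight at least $\eta w$ by \eqref{eq-leb}, and $\|n^{-2}\|_n\lesssim n^{-3/2}\le A$. Summing \eqref{eq-entry}, the error probability is at least
\begin{align}
Ap_0\big(\eta\lambda^{b/(1+b)}-Km\lambda\big)=Ap_0\,(\delta/m)^b(\eta-K\delta).
\end{align}
Choose $\delta<\eta/(2K)$.
\end{proof}

We need two more estimates. Summing a geometric series gives
\begin{align}\label{eq-norm}
\big\|e^{-\eta|\rho-z|/h}\big\|_n\lesssim h\sqrt n\qquad\text{for }h\ge n^{-1/2}.
\end{align}
Also, there is an $\eta>0$ such that every $Q$ has a point $\rho_Q\in[a,b]$ with
\begin{align}\label{eq-quad}
\Delta_Q(\rho)\ge\eta(\rho-\rho_Q)^2\quad\text{on }[a,b].
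\end{align}
Indeed, if $E_0(b,Q)\le E^*/2$, then $\Delta_Q\ge E^*/2$ on $[a,b]$. On the compact set $\{Q:E_0(b,Q)\ge E^*/2\}$, \eqref{eq-curv} bounds $\Delta_Q''$ away from zero, and we take for $\rho_Q$ the minimizer of $\Delta_Q\ge0$ on $[a,b]$. By \eqref{eq-norm} and \eqref{eq-quad},
\begin{align}\label{eq-oneclass}
\big\|e^{-\eta n\Delta_Q}\big\|_n\lesssim1\qquad\text{uniformly in }Q.
\end{align}

\emph{Interior case.} For ensembles, take $\mcl S=[0,D]$ and $A=1$. Then $\phi_c\lesssim e^{-n\Delta_{Q_c}/b}$, and \eqref{eq-oneclass} gives $p_e^{(m)}\gtrsim m^{-b}p_0$.

For arbitrary codes, take $\mcl S=[\chi\log n,\chi\log n+D]$ and $A=n^{-\theta}$, with $\chi$ as in \eqref{eq-support}. If $z$ is a point of $Z$ nearest to $\rho$, then
\begin{align}
\phi(\rho)\lesssim A\,n^{-[\theta+\chi(\rho-\rho_0)]/\rho}e^{-n\Delta(\rho)/b}\le A\,n^{-\kappa(z)+K|\rho-z|}e^{-n\Delta(\rho)/b}.
\end{align}
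Outside a fixed small neighborhood of $Z$, this is exponentially small. Near an isolated point $z$ of $Z$, we have $n\Delta(\rho)\ge\eta(n^{1/d(z)}|\rho-z|-1)$. Since $n^{1/d(z)}$ dominates $\log n$,
\begin{align}
\phi(\rho)\lesssim A\,n^{-\kappa(z)}\exp\big(-\eta n^{1/d(z)}|\rho-z|\big).
\end{align}
By \eqref{eq-norm}, this neighborhood contributes $O(A)$ to $\|\phi\|_n$. On an interval of $Z$ we have $\kappa=1/2$, so $\phi\lesssim A/\sqrt n$. The same bound holds just outside the interval, by the preceding argument with the finite outer contact order. This part also contributes $O(A)$. Hence $\|\phi\|_n\lesssim A$, and $p_e^*\gtrsim n^{-\theta}p_0$.

\emph{Boundary case.} Suppose that $\rho_0=z_+$ and $d=d_+(\rho_0)$. The other possibility is handled by reflecting $\mcl S$. We have
\begin{align}\label{eq-outer}
\Delta(\rho)\ge\eta(\rho-\rho_0)^d\qquad\text{for }\rho_0\le\rho\le b.
\end{align}
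Take $w=n^{1/d}$ and $\mcl S=[-2w,-w]$. For $s\in\mcl S$ and $\rho\in[a,b]$,
\begin{align}
(\rho-\rho_0)s+\tfrac12n\Delta(\rho)\ge w|\rho-\rho_0|-K .
\end{align}
This is immediate for $\rho\le\rho_0$. For $\rho>\rho_0$ it follows from \eqref{eq-outer}, because $\eta r^d/2-3r$ is bounded below for $r\ge0$.

Let $A=w^{1+\rho_0}n^{-\rho_0\kappa}$, with $\kappa\in[0,1/2]$ to be chosen. Then
\begin{align}
(A/w)^{(1+\rho)/\rho}=A\,w^{(\rho_0-\rho)/\rho}n^{-\kappa\rho_0/\rho}\le A\,n^{-\kappa+K|\rho-\rho_0|}.
\end{align}
Since $w$ dominates $\log n$, we conclude that
\begin{align}\label{eq-bphi}
\phi(\rho)\lesssim A\,n^{-\kappa}\exp\big(-\eta w|\rho-\rho_0|-\eta n\Delta(\rho)\big).
\end{align}
With $\kappa=1/2-1/d$, \eqref{eq-norm} gives $\|\phi\|_n\lesssim A$. Thus $p_e^*\gtrsim n^{(1+\rho_0)/d-\theta}p_0$.

The derivation of \eqref{eq-bphi} used only $\Delta\ge0$ and \eqref{eq-outer}, so it applies to every $\Delta_{Q_c}\ge\Delta$. With $\kappa=0$, \eqref{eq-oneclass} gives $\|\phi_c\|_n\lesssim A$. Thus $p_e^{(m)}\gtrsim m^{-b}n^{(1+\rho_0)/d}p_0$.

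\emph{One class.} By \eqref{eq-quad}, $\Delta_Q$ satisfies \eqref{eq-outer} with $d=2$ if $\rho_Q\le\rho_0$, and its mirror image otherwise. The last argument with $w=\sqrt n$ and $\kappa=0$ gives $p_e^{(1)}\gtrsim n^{(1+\rho_0)/2}p_0$, in both the interior and the boundary case. This completes the proofs of Theorems~\ref{thm-classes} and~\ref{thm-main}.

\subsection{Proof of Theorem \ref{thm-flat}}
We first construct a positive channel whose function $E_0$ is analytic but not concave on $[0,1]$. Take the sum channel, with disjoint inputs and outputs, of a noiseless channel with $2^{10}$ inputs and an erasure channel with $2^{20}$ inputs and erasure probability $2^{-5}$. Measured in bits, its Gallager function is $\rho\log_2(2^{E_1/\rho}+2^{E_2/\rho})$, where
\begin{align}
E_1=10\rho,\qquad E_2=-\log_2\big(2^{-5}+(1-2^{-5})2^{-20\rho}\big).
\end{align}
This is at least $4$ at $\rho=1/4$, at most $5.5$ at $\rho=1/2$, and at least $7.5$ at $\rho=3/4$. It is therefore not concave on $[1/4,3/4]$.

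Interpret $E_0(\rho,Q)/\rho$ as mutual information at $\rho=0$. By Dini's theorem, it is then jointly continuous in $\rho\in[0,1]$, $Q$ and the channel. For each $\rho\in[0,1]$, its maximizer for the sum channel is unique and has full support. The rows of $(W(y|x)^\alpha)$ are linearly independent, since each input has an output of its own. By compactness, full support, linear independence and non-concavity persist when the channel is mixed with a small amount of uniform noise.

Let $G$ be the function $E_0$ of the resulting positive channel. Linear independence makes the Hessian of $E_0(\rho,Q)/\rho$ on the simplex negative definite at the maximizer. By the implicit function theorem, $G$ is analytic on $[0,1]$. The envelope theorem applied to $G(\rho)/\rho$, together with \eqref{eq-curv}, gives $G''(0)<0$. By non-concavity, $g\triangleq G''(\rho^\dagger)>0$ for some $\rho^\dagger\in[1/4,3/4]$.

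Next, use this channel in parallel with $L$ binary symmetric channels of crossover probability $1/(1+e^\lambda)$. By \eqref{eq-kkt}, whose conditions are also sufficient for optimality, Gallager functions add under parallel use. The product channel is positive and has $E_0=G+LB_\lambda$, where
\begin{align}
B_\lambda''(\rho)=-\alpha^3\lambda^2\frac{e^{-\alpha\lambda}}{(1+e^{-\alpha\lambda})^2}.
\end{align}
Fix $M>\max\{\max_{[0,1]}G'',\,128\sup_{\rho\ge0}G\}$, and then $\lambda_0>0$ with $ge^{4\lambda_0/105}\ge32M$. Choose $L$ so large that $\max_{[0,1]}E_0''<0$ at $\lambda=\lambda_0$. As $\lambda\to\infty$, $B_\lambda''$ tends to zero uniformly on $[0,1]$, so this maximum becomes positive. Fix $\lambda>\lambda_0$ at which it equals zero, and let $\rho_0\in[0,1]$ be a zero of $E_0''$.

Since $E_0''(\rho^\dagger)\le0$, we have $L|B_\lambda''(\rho^\dagger)|\ge g$. Passing from $\rho^\dagger$ to any $\rho\in[7/8,1]$ lowers $\alpha$ by at least $4/7-8/15=4/105$. Therefore
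\begin{align}
L|B_\lambda''(\rho)|\ge\frac g{32}e^{4\lambda/105}\ge M\qquad\text{on }[7/8,1].
\end{align}
So $E_0''$ is negative on $[7/8,1]$ and at $0$, and $0<\rho_0<7/8$.

On $[0,1]$, the function $E_0$ is concave, analytic and not affine. Its tangent at $\rho_0$ thus touches it there only at $\rho_0$, with finite even order $d\ge4$. For $\rho\ge1$, the tangent of $LB_\lambda$ at $\rho_0$ exceeds $LB_\lambda$ by at least $M\int_{7/8}^1(1-r)\,dr=M/128>\sup G$, and the tangent of $G$ is nonnegative. Hence the tangent of $E_0$ at $\rho_0$ lies strictly above $E_0$ at every other point of $[0,\infty)$.

Finally, let $R=E_0'(\rho_0)>0$. Choose a positive non-uniform distribution $\tilde P$ of entropy $R$ on a large enough alphabet, and let $P_V$ be proportional to $\tilde P^{1+\rho_0}$. Then $E_s'(\rho_0)=R$ and $H(P_V)<R\le C$. With $t=1$, the point $\rho_0$ maximizes $\overline E_0-E_s$, and $Z=\{\rho_0\}$. The two ratios follow from Theorems~\ref{thm-classes} and~\ref{thm-main}, since $1/2-1/d\ge1/4$.

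\end{document}
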